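# Multi Level Hierarchical Time Minimizing Transportation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The links of a balanced transportation problem are divided into $k$ levels which ship one after another, and the sum of the $k$ shipment times is to be minimized. For unrestricted $k$ and integer data with total quantity $B$, a randomized algorithm with approximation ratio $O(\sqrt B\log^2B)$ is developed. Its running time is polynomial in $B$ and the input size. For $n\times n$ assignments, and hence for minimum label perfect matching in bipartite graphs, this gives the ratio $O(\sqrt n\log^2n)$ in polynomial time. The ratio matches the gap of the underlying linear program up to logarithmic factors.

For fixed $k$ and $M$ links, the optimal exponent of $M$ in the running time is determined under the Strong Exponential Time Hypothesis. It is $k$ for polynomially bounded integer quantities ($k\ge2$), and $k-1$ for unit demands ($k\ge4$).

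**Key Words:** Time minimizing transportation problem, hierarchical optimization, sum of bottlenecks, labelled matching, approximation algorithm.

**AMS subject classification:** 90C27, 90C08, 68W25, 68Q17.

## 1 Introduction

Minimizing a sum of bottlenecks is a concave minimization problem whose difficulty depends on the number of terms. The known cases are recalled first.

With one term it is the time minimizing transportation problem (Hammer (1969), Garfinkel and Rao (1971)). Sonia and Puri (2004) introduced the hierarchical problem with two levels. They solved it in polynomial time by generating the efficient pairs of shipment times one at a time. Enumeration of thresholds remains polynomial for any fixed number $k$ of terms (see Punnen et al. (1995)).

For unrestricted $k$, even the assignment version is NP-hard (Richey and Punnen (1992)). When all times equal one, it is the minimum label perfect matching problem, for which Monnot (2005) gave approximation algorithms on special graphs. Friemel et al. (2026) allow a vector of $k$ costs on each link. They prove hardness results and obtain the ratio $k/c$ for every constant $c$.

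A basic optimal solution of the ordinary bottleneck problem gives a ratio linear in the number of nodes. For labelled paths in undirected graphs, Hassin et al. (2007) reached $O(\sqrt n)$. For $n\times n$ assignments, no ratio $O(n^{1-\delta})$ with $\delta>0$ appears to have been known.

The present paper asks how well the problem can be solved when the hierarchy has many levels, and how fast when it has few. Let $M$ be the number of links and $B$ the total quantity, all quantities being integers.

1. For unrestricted $k$ and arbitrary non-negative times, the ratio $O(\sqrt B\log^2B)$ is attained in randomized time polynomial in $B$ and the input size (Theorem 2.3).
2. For fixed $k\ge4$ and unit demands, a randomized algorithm finds an optimal schedule in $O(M^{k-1})$ arithmetic operations (Theorem 2.5).
3. Under the Strong Exponential Time Hypothesis (SETH), this exponent cannot be lowered. For polynomially bounded quantities the optimal exponent is $k$, already for two levels (Theorem 2.7).

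The first result rests on a sampling theorem. If whole levels are opened at $\rho$ times the rates prescribed by a linear program, then only $O(B\log^4B/\rho)$ further links are needed. The difficulty is that all links of a level are opened together, so a union bound over cuts is not available.

Several ingredients are borrowed. Buying some labels and then paying for the remaining links singly follows Hassin et al. (2007). Sampling inside expanders is due to Spielman and Teng (2011). Repairing degrees afterwards appears in Cohen et al. (2017), and sparsification by groups of edges in de Carli Silva et al. (2016). The exact algorithm uses random determinants (Lovász (1979)) and recursive elimination in the manner of Harvey (2009) and Sankowski and Mucha (2010). In the lower bounds, encoding choices by complementary bottlenecks is related to a construction of Friemel et al. (2026), and the use of large capacities to Krauthgamer and Trabelsi (2018).

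Section 2 contains the model and the proofs. The algorithms are stated in Section 3 and illustrated in Section 4. Section 5 records consequences and limitations.

## 2 Theoretical Development

Sources $i\in I$ have positive integer supplies $a_i$, and destinations $j\in J$ have positive integer demands $b_j$, with $\sum a_i=\sum b_j=B\ge2$. A set $E\subseteq I\times J$ of $M$ usable links is partitioned into levels $L_1,\dots,L_k$. Link $e$ has time $t_e\ge0$. It is assumed that some schedule meets all supplies and demands using $E$.

For a schedule $X$, let $T_\ell(X)$ be the largest time of a link of $L_\ell$ that it uses, or zero if there is none. Each decision maker minimizes the time of its own level plus that of the later levels. The nested minima then combine into

$$\mathrm{OPT}=\min_X\ \sum_{\ell=1}^kT_\ell(X).\tag{HTP}$$

For $k=2$ and $E=I\times J$ this is the problem of Sonia and Puri (2004). The support of any schedule contains an integral schedule, so an integral optimum exists.

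**An unrestricted number of levels** is considered first. Split source $i$ into $a_i$ unit nodes and destination $j$ into $b_j$ unit nodes. Copies of a link keep its level and time. This gives an equivalent assignment problem on $2B$ nodes.

Fix a time bound $\theta$. An *option* is a pair $c=(\ell,\tau)$, where $\tau\le\theta$ is a time occurring in $L_\ell$. Its cost is $t_c=\tau$, and its links are $E_c=\{e\in L_\ell:t_e\le\tau\}$. Let $x^c$ be a non-negative weight vector supported on $E_c$, and let $x^c(v)$ be its total weight at node $v$. Consider

$$\min\sum_ct_cy_c\quad\text{subject to}\quad\sum_cx^c(v)=1\ \ \forall v,\qquad x^c(v)\le y_c\ \ \forall v,c.\tag{$LP_\theta$}$$

For a feasible solution put $x=\sum_cx^c$. Also put

$$\lambda=\lceil\log_2B\rceil,\qquad\phi=\frac1{4\log_2(2B^2)}.$$

Let $H$ be a set of links, regarded as a graph on the nodes it touches. Write $d(v)$ for the $x$-weight of $H$ at $v$, and $\mathrm{vol}(S)=\sum_{v\in S}d(v)$. Let $\partial S$ be the set of links of $H$ with exactly one end in $S$. Given $\varepsilon>0$, call $H$ a *piece* if

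$$d(v)\ge\varepsilon\ \ \forall v,\qquad x(\partial S)\ge\phi\min\{\mathrm{vol}(S),\mathrm{vol}(\bar S)\}\ \ \forall S.$$

The following is a variant of the standard expander decomposition. It is needed only in the analysis.

**Theorem 2.1.** *Let $1/B\le\varepsilon\le1$. The support of $x$ can be partitioned into pieces and a remainder $F$ such that $x(F)\le(2\lambda+1)\varepsilon B$ and every node lies in at most $\lambda$ pieces.*

*Proof.* Proceed in rounds. A round starts with all unprocessed links as one cluster, of total weight $W$. Degrees and volumes are measured in the current cluster, and isolated nodes are dropped. Apply the following operations as long as possible, giving priority to (i).

(i) If a node has degree below $\varepsilon$, move its links to $F$.

(ii) If a cluster has a set $S$ with $\mathrm{vol}(S)\le\mathrm{vol}(\bar S)$ and $x(\partial S)<\phi\,\mathrm{vol}(S)$, postpone $\partial S$ to the next round and split the cluster.

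The final clusters are node-disjoint pieces. Operation (i) is applied at most once to each node, so the round adds at most $2B\varepsilon$ to $x(F)$.

In operation (ii), charge $\phi\,d(v)$ to every $v\in S$. When $v$ is charged for the $j$-th time, $\varepsilon\le\mathrm{vol}(S)\le2B/2^j$. Hence $j\le\log_2(2B^2)$. The postponed weight is therefore at most $2W\phi\log_2(2B^2)=W/2$.

After $\lambda$ rounds the unprocessed weight is at most $1\le\varepsilon B$. Move it to $F$. □

For $1\le\rho\le B$, *open* each option independently with probability $p_c=\min\{1,\rho y_c\}$. A link is *closed* if it belongs to no opened option. The next proof uses two known results.

* **Cheeger's inequality** (Chung (1997)). The Laplacian $\Lambda$ of a piece, defined by $z^T\Lambda z=\sum_{ij\in H}x_{ij}(z_i-z_j)^2$, satisfies $z^T\Lambda z\ge\frac{\phi^2}2\min_\alpha\sum_vd(v)(z_v-\alpha)^2$.
* **The matrix Chernoff bound** (Tropp (2012)). Suppose that independent positive semidefinite matrices of order $r$ have norm at most $\gamma$, and that their expectations sum to the identity. Then their sum has an eigenvalue below $1/2$ with probability at most $re^{-1/(8\gamma)}$.

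**Theorem 2.2.** *For every feasible solution of $(LP_\theta)$ and $1\le\rho\le B$, with probability at least $3/4$ the support of $x$ contains an assignment with $O(B\log^4B/\rho)$ closed links.*

*Proof.* Put $\varepsilon=200\ln(2B)/(\phi^2\rho)$, which is at least $1/B$. If $\varepsilon>1$, the asserted bound is at least of order $B$, and any assignment in the support of $x$ will do. Otherwise take the partition of Theorem 2.1, which does not depend on the random choices. Define

$$\tilde x=\sum_{c\text{ opened}}x^c/p_c .$$

Then $\mathbb E\,\tilde x=x$. A summand with $p_c<1$ has weight at most $y_c/p_c=1/\rho$ at each node. Divide each summand with $p_c=1$ into $\lceil\rho\rceil$ equal deterministic summands, so that the same bound holds for all.

Fix a piece $H$ with $r$ nodes. Let $\tilde d$ denote the degrees of $\tilde x$ on $H$.

*Degrees.* Since $d(v)\ge\varepsilon$, the scalar Chernoff bound gives

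$$|\tilde d(v)-d(v)|\le\tfrac\phi2\,d(v)\quad\text{for all nodes }v\text{ of }H,\tag{2.1}$$

except with probability $2r\,e^{-\phi^2\varepsilon\rho/12}$.

*Cuts.* Let $\Lambda'$ be the Laplacian of one summand restricted to $H$. For every $z$ and $\alpha$,

$$z^T\Lambda'z\le\frac2\rho\sum_v(z_v-\alpha)^2\le\frac2{\rho\varepsilon}\sum_vd(v)(z_v-\alpha)^2.$$

Cheeger's inequality gives $\Lambda'\preceq\gamma\Lambda$ with $\gamma=4/(\phi^2\varepsilon\rho)$. Apply the matrix Chernoff bound to the matrices $\Lambda^{-1/2}\Lambda'\Lambda^{-1/2}$ on the orthogonal complement of the constant vectors. Evaluating at indicator vectors yields

$$\tilde x(\partial S)\ge\tfrac12\,x(\partial S)\quad\text{for all }S,\tag{2.2}$$

except with probability $r\,e^{-\phi^2\varepsilon\rho/32}$.

The numbers $r$ sum to at most $2B\lambda\le(2B)^2$. Thus (2.1) and (2.2) hold in all pieces except with probability $3(2B)^{-4}<1/4$. Assume that they hold.

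*Repair.* In a piece $H$, put $\beta_v=d(v)-\tilde d(v)$ at sources and $\beta_v=\tilde d(v)-d(v)$ at destinations. Since $H$ is bipartite, $\sum_v\beta_v=0$. For every $S$, (2.1) and (2.2) give

$$|\beta(S)|=|\beta(\bar S)|\le\tfrac\phi2\min\{\mathrm{vol}(S),\mathrm{vol}(\bar S)\}\le\tfrac12x(\partial S)\le\tilde x(\partial S).$$

Orient the links from sources to destinations. By the max-flow min-cut theorem there is a signed flow $g$ on $H$ with $|g_e|\le\tilde x_e$ and net outflow $\beta_v$ at each node. Hence $\tilde x+g$ is non-negative, vanishes on closed links, and has exactly the degrees $d(v)$.

Replace $x$ by $\tilde x+g$ on every piece, and keep $x$ on $F$. The result is a doubly stochastic matrix with weight at most $x(F)$ on closed links. It is a convex combination of assignments. One of these has at most $x(F)\le(2\lambda+1)\varepsilon B=O(B\log^4B/\rho)$ closed links. □

The approximation guarantee now follows.

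**Theorem 2.3.** *For any number of levels, Algorithm I runs in time polynomial in $B$ and the input size. With probability at least $1/2$ it returns a schedule of total time $O(\sqrt B\log^2B)\cdot\mathrm{OPT}$.*

*Proof.* The algorithm solves at most $M$ linear programs and $M$ assignment problems, each of size polynomial in $B$ and the input size.

Let $X^*$ be an optimal assignment. Consider the iteration in which $\theta$ is the largest time used by $X^*$, so that $\theta\le\mathrm{OPT}$. Setting $y_c=1$ for the options $(\ell,T_\ell(X^*))$ of the levels used shows that $(LP_\theta)$ has value at most $\mathrm{OPT}$. By Markov's inequality, the opened options cost at most $4\rho\,\mathrm{OPT}$ with probability at least $3/4$.

Consider the slowest used link of a level. Either it is closed, or its time is at most the cost of an opened option of that level. By Theorem 2.2, with probability at least $1/2$ the total time is at most

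$$4\rho\,\mathrm{OPT}+O(B\log^4B/\rho)\,\theta .$$

The choice $\rho=\min\{B,\sqrt B\log_2^2B\}$ gives the result. □

No rounding of this linear program can achieve a substantially smaller ratio relative to its value.

**Theorem 2.4.** *There are arbitrarily large assignment instances with times in $\{0,1\}$ for which $(LP_1)$ has value at most $1$ and $\mathrm{OPT}=\Omega(\sqrt{B/\log B})$.*

*Proof.* Let $w\ge2$ and $r=\lceil\log_2(2w)\rceil$. Take $w+1$ disjoint components. Each consists of a source and a destination joined by $w$ internally disjoint paths of $2r+3$ links. Then $B=O(w^2\log w)$. In each component, an assignment uses the odd-numbered links of exactly one path and the even-numbered links of the others.

Give links $3,5,\dots,2r+1$ of every path time one and independent uniform levels from $\{1,\dots,w\}$. All other links have time zero and form one further level. Put weight $1/w$ on odd links and $1-1/w$ on even links. A node meets at most one link of time one, so $y_c=1/w$ suffices for each option of cost one. The value of $(LP_1)$ is thus at most $1$.

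A fixed set of at most $w/2$ levels contains all time-one links of a given path with probability at most $2^{-r}\le1/(2w)$. It therefore serves all components with probability at most $2^{-w-1}$. There are at most $2^w$ such sets, so some choice of levels has $\mathrm{OPT}>w/2$. □

**A fixed number of levels** is considered next. From here on links are the original, unsplit links, and constants may depend on $k$. Times are added and compared at unit cost.

Let $P$ be the power of two with $M<P\le2M$. List each level in order of time. Put one dummy link of time zero at the front, and pad the list to length $P$ with dummies repeating its largest time.

For $u\in\{0,\dots,P\}^k$, let $E(u)$ consist of the real links among the first $u_\ell$ entries of each level $\ell$. Call $u$ *feasible* if $E(u)$ supports a schedule. For $u\ge\mathbf1$, let $\tau(u)$ be the sum of the times of the entries in positions $u_1,\dots,u_k$.

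Repeatedly halving $[0,P]^k$ in all coordinates produces *boxes* $[u-s\mathbf1,u]$. A box is *active* if $u$ is feasible and $u-s\mathbf1$ is not.

**Theorem 2.5.** *Let $k\ge4$ be fixed and let all demands be at most $U$. With probability at least $1-1/M$, Algorithm II finds an optimal schedule using $O(U^3M^{k-1})$ operations. Arithmetic in a prime field of order $(MU)^{O(1)}$ is counted at unit cost.*

*Proof. The active boxes.* There is a minimal feasible $u\in\{1,\dots,P\}^k$ with $\tau(u)=\mathrm{OPT}$. Here $u\ne\mathbf1$, since $E(\mathbf1)$ is empty. If $u-\mathbf1$ were feasible, raising its zero coordinates to one would contradict minimality. Thus $u$ is the top corner of an active box of side one. Conversely, every feasible $u\ge\mathbf1$ has $\tau(u)\ge\mathrm{OPT}$.

Feasibility is monotone, so all ancestors of an active box are active. For the same reason, two active boxes of equal side cannot lie on one line in direction $\mathbf1$. Hence there are at most $k(P/s)^{k-1}$ active boxes of side $s$.

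*Feasibility as a determinant.* Choose a prime $q\ge BM(P+1)^k$ of that order of magnitude. For a link set $E'$, form a $B\times B$ matrix $A(E')$ over $\mathbb F_q$, with $a_i$ rows for source $i$ and $b_j$ columns for destination $j$. The block of a link in $E'$ has independent random entries, chosen once for all $E'$. All other blocks are zero.

As a polynomial in these entries, $\det A(E')$ is non-zero exactly when $E'$ supports a schedule, and then it has degree $B$. By the Schwartz–Zippel lemma, with probability at least $1-1/M$,

$$u\text{ is feasible}\iff\det A(E(u))\ne0\qquad\text{for all }u .$$

Assume this event.

*A small matrix for each box.* For an active box put $D=E(u)\setminus E(u-s\mathbf1)$, so that $|D|\le ks$. The box stores a square matrix $C$ with $b_j$ indices for each link $(i,j)\in D$. Writing $C[Z]$ for the principal submatrix belonging to $Z$, the invariant is

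$$\det C[Z]=\frac{\det A(E(u)\setminus Z)}{\det A(E(u))}\qquad\text{for all }Z\subseteq D.\tag{2.3}$$

The contribution of $e=(i,j)$ to $A$ factors as $V_eW_e$, where $V_e$ consists of its $b_j$ columns and $W_e$ places them in position. Put the $V_e$ side by side to form $V$, and stack the $W_e$ to form $W$. By the matrix determinant lemma, $C=\mathrm{Id}-WA(E)^{-1}V$ satisfies (2.3) for the root box.

Consider a child with top corner $u'$ and link set $D'$. Put $Z=E(u)\setminus E(u')$. The sets $Z$ and $D'$ are disjoint subsets of $D$. By (2.3), the child is active exactly when $\det C[Z]\ne0$ and $\det C[Z\cup D']=0$. In that case give it the matrix

$$C'=C[D']-C[D',Z]\,C[Z]^{-1}C[Z,D'].\tag{2.4}$$

For $Z'\subseteq D'$, Schur's formula gives $\det C[Z\cup Z']=\det C[Z]\det C'[Z']$. So $C'$ satisfies (2.3) for the child.

*Cost.* Products, determinants and inverses of order $r$ take $O(r^{2.81})$ field operations (Strassen (1969), Ibarra et al. (1982)). Since $B\le UM$, the total cost, including the root, is

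$$O\Big(\sum_{s=1,2,4,\dots,P}(P/s)^{k-1}(Us)^{2.81}\Big)=O(U^3M^{k-1}).$$

The sum is dominated by $s=1$ because $k-1>2.81$. One maximum flow computation, of cost $O(M^3)$, recovers the schedule. □

The lower bounds use the *$r$-orthogonal vectors problem*. Its input consists of vectors $v_{\ell,x}\in\{0,1\}^d$ for $1\le\ell\le r$ and $0\le x<N$. It asks whether some $x_1,\dots,x_r$ satisfy $\prod_\ell v_{\ell,x_\ell}(h)=0$ for every coordinate $h$. SETH, taken here for randomized algorithms, implies that for $r\ge2$ and $\delta>0$ this cannot be decided in time $N^{r-\delta}d^{O(1)}$ (Williams (2005), Vassilevska Williams (2018)).

**Theorem 2.6.** *Assume SETH and let $\delta>0$. Even when $E=I\times J$, no bounded-error randomized algorithm solves* (HTP)

*(a) in time $O(M^{k-1-\delta})$ for unit demands and fixed $k\ge3$;*

*(b) in time $O(M^{k-\delta})$ for $B=O(M^2)$ and fixed $k\ge2$.*

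*Proof.* Assume $N\ge3$ and $\delta<1$. Put $R=(k-1)(N-1)$, $N_k=R$, and $N_\ell=N-1$ for $\ell<k$. The constructed instance will have $\mathrm{OPT}\le R$ exactly when the vector instance has a solution.

Links that are not mentioned get time $R+1$, and *free* links get time zero. Both kinds are placed in level 1. Any surplus supply is absorbed by additional demand with free links from all sources. Supplies thus act as upper bounds.

A *counter* is specified by a size $K$, a target $Q\in\{R,R+1\}$, and non-decreasing integer functions $f_\ell(x)\ge x$ on $\{0,\dots,N_\ell\}$. Extend each $f_\ell$ as a constant beyond $N_\ell$, and let $G=\sum_\ell f_\ell(N_\ell)$.

The counter has a source of supply $K(G-Q)$, with free links to $G$ new destinations of demand $K$. Each of these destinations also has a link from a common reserve source, whose supply is the total demand of all counters. Levels and integer times are assigned so that exactly $f_\ell(x)$ of these links lie in $L_\ell$ and have time at most $x$.

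With level times $T_1,\dots,T_k$, the largest supply that the counter's source can retain after its destinations are served is

$$K\Big(\sum_\ell f_\ell(T_\ell)-Q\Big).\tag{2.5}$$

A negative value means that they cannot be served.

Both constructions contain a counter with $K=1$, $Q=R$ and $f_\ell(x)=x$. Together with $\sum T_\ell\le R$, it forces $\sum T_\ell=R$ and $T_\ell\le N_\ell$. The admissible time vectors therefore correspond exactly to the choices of $T_1,\dots,T_{k-1}\in\{0,\dots,N-1\}$. For such a choice put

$$\zeta_h=\prod_{\ell<k}v_{\ell,T_\ell}(h).$$

Below, brackets denote indicators. Adding an indicator to $x$ gives a non-decreasing function, as required.

*Case (a).* Take $r=k-1$. For each coordinate $h$ add a counter with $K=1$, $Q=R+1$, $f_k(x)=x$, and

$$f_\ell(x)=x+[\,v_{\ell,x}(h)=0\,]\qquad(\ell<k).$$

By (2.5) it can be served exactly when $\zeta_h=0$, which gives the required equivalence. The surplus is $O(dN)$ and is absorbed by unit destinations.

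*Case (b).* Take $r=k$ and $K_0=dN$. For every $\ell<k$, coordinate $h$ and bit $\beta$, add a counter with source $p_{\ell h\beta}$, size $2^kK_0$ and target $R$. Its function for level $\ell$ is $x+[\,v_{\ell,x}(h)\ne\beta\,]$, and its other functions are the identity. By (2.5), $p_{\ell h\beta}$ is exhausted if $v_{\ell,T_\ell}(h)=\beta$. Otherwise it can retain $2^kK_0$.

For each $h$ add sources $z_{h0},z_{h1}$ of supply $K_0$. For each pattern $\pi\in\{0,1\}^{k-1}$ add a destination $(h,\pi)$ of demand $K_0$. It has free links from all $p_{\ell h\pi_\ell}$ and from $z_{h\beta}$, where $\beta=\prod_\ell\pi_\ell$.

Only the pattern $\pi_\ell=v_{\ell,T_\ell}(h)$ finds all its $p$-sources exhausted. It must use up $z_{h,\zeta_h}$. The other patterns can all be served by $p$-sources, leaving $z_{h,1-\zeta_h}$ untouched.

Finally add a source $\sigma$ of supply $N-1$. For every $(x,h)$ with $v_{k,x}(h)=1$ add a unit destination. It has free links from $\sigma$, from $z_{h1}$, and from every $z_{h'0}$ with $h'<h$ and $v_{k,x}(h')=1$. There are at most $K_0$ such destinations, so an untouched $z$-source can serve all of them that are adjacent to it.

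The destination $(x,h)$ is therefore forced to use $\sigma$ exactly when $h$ is the first coordinate with $v_{k,x}(h)\zeta_h=1$. The least possible load on $\sigma$ is the number of vectors $v_{k,x}$ not orthogonal to $\zeta$. A schedule exists exactly when this number is at most $N-1$, which gives the required equivalence. The surplus goes to one destination.

In both cases there are $\Theta(d)$ sources and $\Theta(dN)$ destinations, so $M=\Theta(d^2N)$. In case (b), $B=O(d^2N^2)=O(M^2)$. An algorithm with running time $O(M^{r-\delta})$ would contradict SETH. □

The last theorem combines the bounds. The *exponent* of a class of instances is the infimum of all $c$ for which a bounded-error randomized algorithm solves the class in time $O(M^c)$.

**Theorem 2.7.** *Assume SETH and fix $k$. For $k\ge2$ and any fixed $g\ge3$, the instances with $B\le M^g$ have exponent $k$. For $k\ge4$, the instances with unit demands have exponent $k-1$.*

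*Proof.* The lower bounds are Theorem 2.6. The second upper bound is Theorem 2.5, since a field operation takes polylogarithmic time.

For the first upper bound, enumerate $u_1,\dots,u_{k-1}$ and find the least feasible $u_k$ by binary search. Each test is a maximum flow problem with $O(M)$ arcs and polynomially bounded integer capacities. Chen et al. (2022) solve such a problem in time $M^{1+o(1)}$ with high probability. □

## 3 Algorithm

**Algorithm I** (any number of levels)

**Step 1** Split the sources and destinations into unit nodes. Put $\rho=\min\{B,\sqrt B\log_2^2B\}$. Execute Steps 2 to 4 for each link time $\theta$.

**Step 2** Solve $(LP_\theta)$. If it is infeasible, pass to the next $\theta$.

**Step 3** Open each option independently with probability $\min\{1,\rho y_c\}$.

**Step 4** Among the links of time at most $\theta$, find and record an assignment with the fewest closed links.

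**Step 5** Return the recorded schedule of least total time.

**Algorithm II** (a fixed number of levels)

**Step 1** Sort and pad the levels, and choose the random blocks. If $A(E)$ is singular, report failure. Otherwise compute the matrix $C$ of the root box.

**Step 2** For each active box of side greater than one, test its $2^k$ children by (2.3). Give each active child the matrix (2.4), and treat it in the same way.

**Step 3** Among the top corners $u$ of the active boxes of side one, select one minimizing $\tau(u)$.

**Step 4** Return a schedule supported on $E(u)$.

## 4 Numerical Illustration

Consider a $3\times3$ assignment problem in which every usable link has time one. The table shows the levels, and link $(3,2)$ is not usable.

| | $D_1$ | $D_2$ | $D_3$ |
|---|---|---|---|
| $S_1$ | I | II | IV |
| $S_2$ | IV | I | III |
| $S_3$ | III | – | II |

In $(LP_1)$ each level carries weight at most $2y_c$, and the total weight is $3$. The optimal value is $3/2$, attained by weight $1/2$ on each link of Levels I, II and III.

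Since $\rho=3$, Algorithm I opens these three levels. It may return $\{(1,1),(2,2),(3,3)\}$, of total time $2$. This is optimal, because no level contains three links.

To illustrate the elimination step of Algorithm II, rational entries are used:

$$A(E)=\begin{pmatrix}2&1&4\\3&1&6\\1&0&1\end{pmatrix},\qquad A(E)^{-1}=\begin{pmatrix}1&-1&2\\3&-2&0\\-1&1&-1\end{pmatrix}.$$

On the links $(1,3),(2,1),(3,3),(1,2)$, in this order, the root matrix is

$$\begin{pmatrix}5&-3&1&1\\-4&4&-2&-1\\4&-3&2&1\\-12&6&0&-2\end{pmatrix}.$$

The leading $2\times2$ minor is $8$, so Level IV can be abandoned. On Level II, formula (2.4) then gives

$$C'=\begin{pmatrix}3/4&1/8\\3/2&1/4\end{pmatrix}.$$

Its diagonal entries are non-zero and its determinant is zero. Hence either link of Level II can be abandoned as well, but not both.

## 5 Concluding Remarks

(a) With all times equal to one, Theorem 2.3 gives an $O(\sqrt n\log^2n)$ approximation for minimum label perfect matching in any bipartite graph. Weighted labels are covered by giving each link the weight of its label as its time. Splitting nodes gives the same ratio for minimum label paths in simple directed graphs.

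(b) Theorem 2.7 shows that, under SETH, solving one flow problem for each candidate threshold vector gives the optimal exponent for polynomially bounded quantities. This is the strategy that Sonia and Puri (2004) follow for two levels. For unit demands and $k\ge4$, a constant number of operations per candidate suffices.

(c) The approximation ratio depends on the total quantity $B$. For large quantities, no ratio sublinear in the number of nodes is proved here. Theorem 2.4 limits only the linear program $(LP_\theta)$, and not all polynomial algorithms.

(d) The exponents are worst-case exponents in the number of links, and the hard instances have few sources. The optimal exponents for square tables, and for unit demands with $k=2$ or $3$, are not determined here. The algorithms have not been tested computationally.

## References

Chen L., Kyng R., Liu Y.P., Peng R., Probst Gutenberg M. and Sachdeva S. (2022). Maximum Flow and Minimum-Cost Flow in Almost-Linear Time. *Proceedings of FOCS 2022*, 612-623.

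Chung F.R.K. (1997). *Spectral Graph Theory*. American Mathematical Society.

Cohen M.B., Kelner J., Peebles J., Peng R., Rao A.B., Sidford A. and Vladu A. (2017). Almost-Linear-Time Algorithms for Markov Chains and New Spectral Primitives for Directed Graphs. *Proceedings of STOC 2017*, 410-419.

de Carli Silva M.K., Harvey N.J.A. and Sato C.M. (2016). Sparse Sums of Positive Semidefinite Matrices. *ACM Transactions on Algorithms* 12, Article 9.

Friemel J., Hoitz T., Keldenich P. and Schmidt A. (2026). Matching with Multiple Bottlenecks: Parameterized Complexity and Approximation. arXiv:2610.06111.

Garfinkel R.S. and Rao M.R. (1971). The Bottleneck Transportation Problem. *Naval Research Logistics Quarterly* 18, 465-472.

Hammer P.L. (1969). Time-Minimizing Transportation Problems. *Naval Research Logistics Quarterly* 16, 345-357.

Harvey N.J.A. (2009). Algebraic Algorithms for Matching and Matroid Problems. *SIAM Journal on Computing* 39, 679-702.

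Hassin R., Monnot J. and Segev D. (2007). Approximation Algorithms and Hardness Results for Labeled Connectivity Problems. *Journal of Combinatorial Optimization* 14, 437-453.

Ibarra O.H., Moran S. and Hui R. (1982). A Generalization of the Fast LUP Matrix Decomposition Algorithm and Applications. *Journal of Algorithms* 3, 45-56.

Krauthgamer R. and Trabelsi O. (2018). Conditional Lower Bounds for All-Pairs Max-Flow. *ACM Transactions on Algorithms* 14, Article 42.

Lovász L. (1979). On Determinants, Matchings, and Random Algorithms. *Fundamentals of Computation Theory*, 565-574.

Monnot J. (2005). The Labeled Perfect Matching in Bipartite Graphs. *Information Processing Letters* 96, 81-88.

Punnen A.P., Nair K.P.K. and Aneja Y.P. (1995). Generalized Bottleneck Problems. *Optimization* 35, 159-169.

Richey M.B. and Punnen A.P. (1992). Minimum Perfect Bipartite Matchings and Spanning Trees under Categorization. *Discrete Applied Mathematics* 39, 147-153.

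Sankowski P. and Mucha M. (2010). Fast Dynamic Transitive Closure with Lookahead. *Algorithmica* 56, 180-197.

Sonia and Puri M.C. (2004). Two Level Hierarchical Time Minimizing Transportation Problem. *Top* 12, 301-330.

Spielman D.A. and Teng S.-H. (2011). Spectral Sparsification of Graphs. *SIAM Journal on Computing* 40, 981-1025.

Strassen V. (1969). Gaussian Elimination is not Optimal. *Numerische Mathematik* 13, 354-356.

Tropp J.A. (2012). User-Friendly Tail Bounds for Sums of Random Matrices. *Foundations of Computational Mathematics* 12, 389-434.

Vassilevska Williams V. (2018). On Some Fine-Grained Questions in Algorithms and Complexity. *Proceedings of the International Congress of Mathematicians 2018*.

Williams R. (2005). A New Algorithm for Optimal 2-Constraint Satisfaction and Its Implications. *Theoretical Computer Science* 348, 357-365.
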